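# Secrecy at Full Capacity in Non-Adaptive Two-Way Wire-Tap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that both users of a two-way wire-tap channel transmit at the full capacity of their links. We ask how much of this traffic can be kept secret, under weak joint secrecy and with encoders that ignore their received signals. For the Gaussian channel, we find the secret rate region exactly, at all powers, if the eavesdropper hears at least one user no better than the intended receiver does. For every other pair of gains, we find it exactly once both powers exceed an explicit threshold, and nested lattice codes are then optimal among all codes. In particular, on a symmetric channel with signal-to-noise ratio $P\ge(1+\sqrt5)/2$ and eavesdropper gain at least $(1+\frac1{2P})^2$, the best secret sum rate is exactly $\frac12\log_2(1+P)-\frac12$. In the remaining Gaussian cases our sum-rate bounds differ by at most $\frac12\log_2(1+1/P)$, where $P$ is the smaller signal-to-noise ratio. For the binary additive channel, we find the region for all parameters.

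## I. Introduction

Wyner [1] showed that channel noise can conceal a message from an eavesdropper, and Leung-Yan-Cheong and Hellman [2] solved the Gaussian version of his problem. On a single Gaussian link, secrecy and throughput do not compete. The sender can operate at capacity and still protect a part of the message whose rate is the secrecy capacity.

Tekin and Yener [3], [4] introduced the Gaussian and binary additive two-way wire-tap channels (GTW-WT and BATW-WT). With link capacities $C_1,C_2$ and eavesdropper sum capacity $C_W$, their random codebooks give the secret sum rate $C_1+C_2-C_W$. They also proposed cooperative jamming, in which one user gives up its link and sends noise. At the end of [3], they observe that the randomizing codewords of the first scheme can carry open messages, so that both links run at capacity with part of the traffic secret. They do not ask how large this part can be.

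Later work added artificial noise, key exchange and strong secrecy [5]–[7]. Artificial noise lowers the link rates, and without it the Gaussian sum rate of [5] is again $C_1+C_2-C_W$. This rate vanishes against a strong eavesdropper. The outer bounds of He and Yener [8] apply to our problem, but make no use of the requirement that the links be full.

Lattice codes were used for secrecy in [9]–[11]. The closest result is that of Ren, Goseling, Weber and Gastpar [11], who use the rescaled lattices of Zhu and Gastpar [12] against an untrusted relay. In the symmetric case they achieve $\frac12\log(\frac12+P)-\frac12$, which meets an upper bound as $P\to\infty$.

In this paper, we ask *which secret rates are compatible with running both links at capacity*. To our knowledge, this question has not been studied. We keep the non-adaptive encoders and the weak secrecy criterion of [3]. We show that the region is determined by a single number $S$, and compute $S$ for every BATW-WT. For the GTW-WT, we compute $S$ for every pair of gains, subject to an explicit power threshold when the eavesdropper hears both users better than they hear each other.

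The main contribution is the converse in this last case. It holds for arbitrary codes and matches a lattice scheme at finite power. The argument of Polyanskiy and Wu [13] for Costa's corner point replaces a capacity-achieving codeword by Gaussian noise, but only at a receiver that hears it no better than the intended one. It therefore does not apply to a strong eavesdropper. We apply it to fictitious receivers, in the spirit of the auxiliary receivers of [14], and reach the real eavesdropper through the concavity of mutual information in the matrix signal-to-noise ratio [15].

## II. System Model and Problem Statement

User $k\in\{1,2\}$ has a secret message $W_k$ and an open message $O_k$. The four messages are independent and uniform. We write $V_k=(W_k,O_k)$ and $V=(V_1,V_2)$. The length-$n$ input $\mathbf X_k$ is a function of $V_k$ and of private randomness, independent between the users. Each user decodes both messages of the other, with overall error probability $P_e$. The eavesdropper knows the code and observes $\mathbf Z$.

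Logarithms are to base 2. We write $g(x)=\frac12\log(1+x)$, $[x]^+=\max(x,0)$ and $\log^+x=[\log x]^+$, and denote differential entropy by $\mathsf h$.

**Definition 1.** A sequence of codes with lengths $n\to\infty$ is a *capacity-achieving pair* if $P_e\to0$ and $\frac1nH(V_k)\to C_k$ for $k=1,2$. Nonnegative rates $(R_1,R_2)$ are *achievable at full capacity* if some such pair satisfies
$$\liminf \tfrac1nH(W_k)\ge R_k\quad(k=1,2),\qquad \tfrac1nI(W_1,W_2;\mathbf Z)\to0 .$$
The set of these rates is denoted by $\mathcal R$.

Each user can cancel its own signal. We write $\mathbf Y^{(k)}$ for what then remains at the receiver of user $k$'s messages. All noises are memoryless and independent of the messages and private randomness.

### A. The Gaussian Two-Way Wire-Tap Channel

In the standard form of [3],
$$\mathbf Y^{(k)}=\mathbf X_k+\mathbf N^{(k)},\qquad \mathbf Z=\sqrt{h_1}\,\mathbf X_1+\sqrt{h_2}\,\mathbf X_2+\mathbf N_W .$$
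The noises are standard Gaussian, $\|\mathbf X_k\|^2\le nP_k$, and $h_k,P_k>0$. We set
$$C_k=g(P_k),\qquad C_W=g(h_1P_1+h_2P_2),\qquad \Delta_k=[C_k-g(h_kP_k)]^+ .$$

### B. The Binary Additive Two-Way Wire-Tap Channel

Here
$$\mathbf Y^{(k)}=\mathbf X_k\oplus\mathbf E^{(k)},\qquad \mathbf Z=\mathbf X_1\oplus\mathbf X_2\oplus\mathbf E_W ,$$
with crossover probabilities $\varepsilon_k,\varepsilon_W<\frac12$. With $H_b$ the binary entropy function, we set
$$C_k=1-H_b(\varepsilon_k),\qquad C_W=1-H_b(\varepsilon_W),\qquad \Delta_k=[C_k-C_W]^+ .$$

## III. Achievable Rates

Let $S$ be the supremum of $\limsup\frac1nH(V|\mathbf Z)$ over all capacity-achieving pairs. This number determines the whole region.

**Theorem 1.** For both channels, $\mathcal R$ is the set of nonnegative pairs with
$$R_1\le S-\Delta_2,\qquad R_2\le S-\Delta_1,\qquad R_1+R_2\le S. \tag{1}$$
The largest sum rate in $\mathcal R$ is $S$.

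*Proof:* See Appendix A.

For the GTW-WT, define
$$K_k=1+P_k,\qquad c_k=\sqrt{\frac{h_kP_k}{K_k}},\qquad M=\begin{pmatrix}1/K_1+c_1^2&c_1c_2\\ c_1c_2&1/K_2+c_2^2\end{pmatrix},$$
$$\mu=\min\{u^{\mathsf T}Mu:\ |u_1|\ge1,\ |u_2|\ge1\}.$$

**Theorem 2.** For every GTW-WT,
$$S\ \ge\ S_L\triangleq-\tfrac12\log\min\{1,\ M_{11},\ M_{22},\ \det M,\ \mu\}. \tag{2}$$

*Proof:* See Appendix B.

Note that
$$-\tfrac12\log M_{kk}=C_k-g(h_kP_k),\qquad -\tfrac12\log\det M=C_1+C_2-C_W .$$
Thus the fourth term in (2) is the sum rate of [3]. The fifth comes from nested lattices, rescaled as in [11], [12].

The binary channel shows the same benefit of structure in a simpler form.

**Theorem 3.** For every BATW-WT,
$$S=\max\{C_1+C_2-C_W,\ \min(C_1,C_2)\}.$$

*Proof:* See Appendix A.

## IV. Maximum Secret Sum Rate for the GTW-WT

We now give the main result. Let $P=\min(P_1,P_2)$.

**Theorem 4.** We have $S=S_L$ in each of the following cases.

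**(a)** For some $k$, $h_k\le1$. Then
$$S=\max\{C_1+C_2-C_W,\ \Delta_k\}.$$

**(b)** $h_1,h_2>1$, and for some $k$ both $M_{12}\ge M_{kk}$ and $h_1h_2(1+P_k)\le(1+h_kP_k)^2$. Then, with $j$ the other user,
$$S=\Big[g(P_j)-g\Big(\frac{h_jP_j}{1+h_kP_k}\Big)\Big]^+ .$$

**(c)** $h_1,h_2>1$, $M_{12}\le\min(M_{11},M_{22})$, $P\ge\frac{1+\sqrt5}2$ and $\sqrt{h_1h_2}\ge(1+\frac1{2P})^2$. Then
$$S=\Big[-\tfrac12\log\Big(\frac1{K_1}+\frac1{K_2}+(c_1-c_2)^2\Big)\Big]^+ .$$

For all parameters, $S_L\le S\le S_L+g(1/P)$.

*Proof:* See Appendix C.

The three cases cover every pair of gains once the powers are large enough.

**Corollary 1.** The region $\mathcal R$ is given by (1) with $S=S_L$ if $\min(h_1,h_2)\le1$, or if $h_1,h_2>1$ and
$$P\ge\max\Big\{1+\frac{\max(h_1,h_2)}{\min(h_1,h_2)},\ \frac1{2\big((h_1h_2)^{1/4}-1\big)}\Big\}.$$

*Proof:* The first bound on $P$ gives $P\ge2$ and, for both $k$,
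$$(1+h_kP_k)^2\ge h_k^2(P_k-1)(P_k+1)\ge h_1h_2(1+P_k).$$
The second gives $\sqrt{h_1h_2}\ge(1+\frac1{2P})^2$. So (b) or (c) applies whenever (a) does not. ∎

**Corollary 2.** Let $P_1=P_2=P$ and $h_1=h_2=h$. Then
$$S=\begin{cases}2g(P)-g(2hP),&h\le1,\\[2pt] g(P)-\frac12,&h\ge(1+\frac1{2P})^2\ \text{ and }\ P\ge\frac{1+\sqrt5}2 .\end{cases}$$

*Proof:* Here $c_1=c_2$ and $M_{12}<M_{11}=M_{22}$. Apply (a) and (c). ∎

In the second regime, every capacity-achieving pair reveals at least $g(P)+\frac12$ bits per symbol. Lattice codes reveal no more than this, however large $h$ is.

## V. Cooperative Jamming with Data

When user 2 jams with Gaussian noise as in [3], user 1 obtains the secret rate
$$J_1=\Big[g(P_1)-g\Big(\frac{h_1P_1}{1+h_2P_2}\Big)\Big]^+ ,$$
and the link of user 2 carries nothing. This sacrifice is sometimes unnecessary.

**Corollary 3.** If $h_2\le1$ or $M_{12}\ge M_{22}$, then $(J_1,0)\in\mathcal R$. In the second regime of Corollary 2, however, $J_1-S=g\big(\frac1{1+2hP}\big)>0$.

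*Proof:* If $h_2\le1$, then Theorem 4(a) gives $S-\Delta_2=J_1$. If $h_2>1$ and $M_{12}\ge M_{22}$, then $\Delta_2=0$, and the choice $u=(1,-M_{12}/M_{22})$ in Theorem 2 gives $S\ge J_1$. In both cases Theorem 1 applies. The last claim follows by subtraction. ∎

The lattices used here are deliberately misaligned at the eavesdropper. Exact alignment corresponds to $u=(1,-c_1/c_2)$. The choice above shrinks the second coordinate by the factor $h_2P_2/(1+h_2P_2)$.

## VI. Numerical Results and Conclusions

The table gives secret sum rates in bits per channel use. The last column is the better of the two full-power jamming schemes of [3], which leave one link unused.

| $(P_1,P_2,h_1,h_2)$ | Case | $[C_1+C_2-C_W]^+$ | $S$ | Jamming |
|---|---|---|---|---|
| $(5,2,0.5,1.5)$ | (a) | 0.73 | 0.73 | 0.94 |
| $(10,10,40,10)$ | (b) | 0 | 0.57 | 1.57 |
| $(2,2,4.2,4.2)$ | (c) | 0 | 0.29 | 0.33 |
| $(10,10,2,2)$ | (c) | 0.78 | 1.23 | 1.25 |
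| $(10,10,20,20)$ | (c) | 0 | 1.23 | 1.23 |

The first row is an example from [3], whose sum rate turns out to be optimal at full capacity. In the last row, the random-coding rate is zero and the sum-rate outer bound of [8, Theorem 5] is at least $g(10)\approx1.73$. The exact value is 1.23. It is within 0.002 bit of jamming, at twice the total throughput.

In conclusion, filling both links can cost secrecy in the two-way channel, unlike on a single link. Random codebooks are enough when the eavesdropper hears one user poorly. When it hears both well, lattices are optimal under the conditions of Theorem 4. We have not determined whether $S=S_L$ for all parameters, and our converses do not cover encoders that use their received signals.

## Appendix A: Proofs of Theorems 1 and 3

**Lemma 1.** The supremum $S$ is attained, as a limit, by a capacity-achieving pair with deterministic encoders.

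*Proof:* Take any capacity-achieving pair. Fano's inequality gives $I(V_k;\mathbf Y^{(k)})\ge nC_k-o(n)$, while $I(\mathbf X_k;\mathbf Y^{(k)})\le nC_k$. Hence $I(\mathbf X_k;\mathbf Y^{(k)}|V_k)=o(n)$. By subadditivity, this remains true with $\mathbf Y^{(k)}$ replaced by any fixed number $m$ of copies having independent noises.

Let $\mathbf Z_k$ be $\mathbf Z$ with the other user's signal removed. In the Gaussian case, $\mathbf Z_k$ can be simulated from $\lceil h_k\rceil$ copies. In the binary case, a majority vote over $m$ copies has bit error probability $\delta_m\to0$, so $H(\mathbf X_k|V_k)\le nH_b(\delta_m)+o(n)$ for every $m$. In both cases $I(\mathbf X_k;\mathbf Z_k|V_k)=o(n)$.

Let $\omega$ be the private randomness of both users. Since the inputs are independent given $V$,
$$H(V|\mathbf Z)-H(V|\mathbf Z,\omega)\le I(\mathbf X_1,\mathbf X_2;\mathbf Z|V)\le\sum_kI(\mathbf X_k;\mathbf Z_k|V_k)=o(n).$$
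Outside a set of $\omega$ of probability at most $\sqrt{P_e}$, the conditional error probability is at most $\sqrt{P_e}$. Equivocations are $O(n)$, so some $\omega$ outside this set has equivocation at least $H(V|\mathbf Z)-o(n)$. Fix this $\omega$. A diagonal argument over pairs approaching $S$ completes the proof. ∎

The next lemma is a standard property of capacity-achieving codes.

**Lemma 2.** Let user $k$'s codeword in a capacity-achieving pair pass through a channel of the same type as its link, with capacity $C'$ and output $\mathbf Y'$. Then $\frac1nH(V_k|\mathbf Y')\to[C_k-C']^+$.

*Proof:* The lower bound follows from $I(V_k;\mathbf Y')\le nC'$. If $C'\ge C_k$, then $\mathbf Y^{(k)}$ can be simulated from $\mathbf Y'$, and Fano's inequality gives the upper bound. Otherwise, realize $\mathbf Y'$ as a degraded version of $\mathbf Y^{(k)}$. Then
$$H(V_k|\mathbf Y')\le H(V_k|\mathbf Y^{(k)})+I(\mathbf X_k;\mathbf Y^{(k)}|\mathbf Y').$$
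The first term is $o(n)$. The second is at most $n(C_k-C')$ for every allowed input distribution [1], [2]. ∎

**Converse for Theorem 1.** Secrecy gives $H(W_1,W_2)\le H(V|\mathbf Z)+o(n)$, which is the sum bound. It also gives
$$H(W_1)\le H(V_1|\mathbf Z)+o(n)=H(V|\mathbf Z)-H(V_2|V_1,\mathbf Z)+o(n).$$
Conditioning further on $\mathbf X_1$ shows that $H(V_2|V_1,\mathbf Z)\ge H(V_2|\mathbf Z_2)=n\Delta_2+o(n)$. This bounds $R_1$, and $R_2$ is symmetric.

**Achievability for Theorem 1.** We use a two-source form of privacy amplification [16]. Take the pair of Lemma 1, with message sets $\mathcal V_k$. By Lemma 2, $\frac1nH(V_T|\mathbf Z)$ tends to the three right sides of (1) for $T=\{1\},\{2\},\{1,2\}$. In particular, these sides are nonnegative and the first two add to at least $S$. So the largest sum rate in (1) is $S$.

Take a point of (1), and let $\mathcal A$ be the set of users with $R_k>0$. Write $R_T=\sum_{k\in T}R_k$. Since $\mathcal R$ is closed, we may shrink the rates slightly. We can then choose $\delta>0$ with
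$$R_T+2\delta<\lim\tfrac1nH(V_T|\mathbf Z)\qquad\text{for all nonempty }T\subseteq\mathcal A .$$

Use the code $m$ times, where $m\to\infty$ so slowly that $mP_e\to0$. Apply independent uniformly random permutations to the sets $\mathcal V_k^m$. Let $W_k$ be the first $\lfloor mR_k/C_k\rfloor$ coordinates of the permuted $V_k^m$, and let $O_k$ be the rest. For any fixed permutations, these messages are uniform, independent and reliably decoded, and they have the required rates. Two distinct values of $V_k^m$ give the same $W_k$ with probability at most $1/|\mathcal W_k|$, where $\mathcal W_k$ is the alphabet of $W_k$.

The message sets have size $2^{O(n)}$, so $\log p(V_T|\mathbf Z)$ has variance $O(n^2)$. By Chebyshev's inequality, with probability tending to one,
$$p(V_T^m|\mathbf Z^m)\le2^{-nm(R_T+\delta)}\qquad\text{for all nonempty }T\subseteq\mathcal A. \tag{3}$$

Fix the value of $\mathbf Z^m$. Let $q$ be the conditional law of $V^m_{\mathcal A}$ restricted to (3), and let $\bar q$ be its total mass. Let $Q$ be its image on the $L=\prod_k|\mathcal W_k|$ secret message values. Apply Cauchy–Schwarz, and sort colliding pairs by the set $T$ of users on which they agree. This gives
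$$\mathbb E\,\|Q-\bar q/L\|_1^2\le L\,\mathbb E\sum_wQ(w)^2-\bar q^{\,2}\le\sum_{\emptyset\ne T\subseteq\mathcal A}2^{-nm(R_T+\delta)}\prod_{k\in T}|\mathcal W_k|\ \to\ 0 .$$
So for some permutations, the law of $(W_1,W_2)$ given $\mathbf Z^m$ approaches the uniform law in expected total variation. Continuity of entropy gives $I(W_1,W_2;\mathbf Z^m)=o(nm)$. ∎

**Proof of Theorem 3.** For the pair of Lemma 1, Lemma 2 gives, for both $k$,
$$I(V;\mathbf Z)\ge I(V_k;\mathbf Z_k)=n\min(C_k,C_W)+o(n).$$
Therefore $S\le C_1+C_2-\min\{C_W,\max(C_1,C_2)\}$, which is the stated value.

For achievability, draw a uniformly random binary generator matrix for the faster user, and give the slower user its first rows. Each code is marginally a random linear code, so some realization is a capacity-achieving pair. The sum $\mathbf X_1\oplus\mathbf X_2$ lies in the larger code. Hence $I(V;\mathbf Z)\le n\min\{C_W,\max(C_1,C_2)\}$. ∎

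## Appendix B: Proof of Theorem 2

From now on we use the scaled inputs $\mathbf U_k=\sqrt{K_k/P_k}\,\mathbf X_k$, so that
$$\|\mathbf U_k\|^2\le nK_k,\qquad \mathbf Z=c_1\mathbf U_1+c_2\mathbf U_2+\mathbf N_W .$$

Every capacity-achieving pair satisfies $H(V|\mathbf Z)\ge n\Delta_k-o(n)$ and $I(V;\mathbf Z)\le nC_W$. This accounts for the first four terms of (2).

It remains to show that $S\ge-\frac12\log\mu$. By homogeneity and $M_{12}>0$, a minimizer defining $\mu$ has coordinates of opposite signs, one of modulus 1. By symmetry we take it to be $(1,-\beta)$ with $\beta\ge1$. Then
$$\mu=\frac1{K_1}+\frac{\beta^2}{K_2}+(c_1-\beta c_2)^2 .$$
The construction uses lattice averaging [17] and MMSE scaling [18].

**1) Lattices.** Let $\mathbb B(s)$ be the ball of radius $\sqrt{ns}$ in $\mathbb R^n$. Fix $0<\eta<P/2$, and put $\nu=\operatorname{vol}\mathbb B(1+2\eta)$. By Siegel's theorem [19], for $n\geq 2$ there is a random lattice $\Lambda_2$ of covolume $\nu$ whose expected number of nonzero points in any measurable set $E$ is $\operatorname{vol}(E)/\nu$.

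Choose a prime $r\in[\beta^n,2\beta^n]$. Define $\Lambda_1$ by letting $\beta\Lambda_1$ be the kernel of a uniformly random nonzero homomorphism $\Lambda_2\to\mathbb Z/r\mathbb Z$. Then $\Lambda_1$ has covolume in $[\nu,2\nu]$. A point of $\Lambda_2\setminus r\Lambda_2$ lies in the kernel with probability at most $1/r$, and $r\Lambda_2$ has covolume $r^n\nu$. Since $\beta^n(r^{-1}+r^{-n})\le2$, we obtain
$$\mathbb E\,\big|(\Lambda_k\setminus\{0\})\cap E\big|\le2\operatorname{vol}(E)/\nu,\qquad k=1,2. \tag{4}$$

**2) Codebooks.** Draw $\mathbf U_k$ uniformly from $\mathbb B(K_k)$, independently of each other and of the lattices. Let $\mathcal D$ consist of the two lattices and the two cosets $\mathbf U_k+\Lambda_k$. Put
$$\mathcal C_k=(\mathbf U_k+\Lambda_k)\cap\mathbb B(K_k).$$
Given $\mathcal D$, the inputs are independent and uniform on $\mathcal C_1$ and $\mathcal C_2$. So each value of $\mathcal D$ defines a pair of codes, with messages identified with codewords.

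Let $L_k=\operatorname{vol}\mathbb B(K_k)/\nu=2^{n(C_k-g(2\eta))}$. By (4), $\mathbb E|\mathcal C_k|\le1+2L_k$. Given the lattices, the coset has density $|\mathcal C_k|/\operatorname{vol}\mathbb B(K_k)$ on a torus of volume at most $2\nu$. Hence $\Pr\{|\mathcal C_k|\le L_k/n\}\le2/n$. With probability tending to one, therefore,
$$L_k/n\le|\mathcal C_k|\le nL_k. \tag{5}$$

**3) Decoding.** The receiver forms $\hat{\mathbf U}_k=\sqrt{P_k/K_k}\,\mathbf Y^{(k)}$. The error is
$$\hat{\mathbf U}_k-\mathbf U_k=-\mathbf U_k/K_k+\sqrt{P_k/K_k}\,\mathbf N^{(k)} .$$
It is independent of the lattices, and its squared norm divided by $n$ tends to 1 in probability. The receiver looks for a unique codeword in $\hat{\mathbf U}_k+\mathbb B(1+\eta)$. By (4), the expected number of wrong codewords there is at most $2\big(\frac{1+\eta}{1+2\eta}\big)^{n/2}$. So the average error probability vanishes.

**4) Equivocation.** Put $\mathbf T=\beta\mathbf U_1+\mathbf U_2$. Let $\mathcal T$ consist of the lattices and the coset $\mathbf T+\Lambda_2$. Since $\beta\Lambda_1\subseteq\Lambda_2$, the value of $\mathcal D$ determines $\mathcal T$. Conversely, $(\mathcal T,\mathbf U_1)$ determines $\mathcal D$. Hence
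$$I(\mathbf U_1;\mathbf T,\mathbf Z|\mathcal D)\le I(\mathbf U_1,\mathcal D;\mathbf T,\mathbf Z|\mathcal T)=I(\mathbf U_1;\mathbf T,\mathbf Z|\mathcal T)\le I(\mathbf U_1;\mathbf T,\mathbf Z).$$
The last step holds because $\mathcal T$ is a function of $\mathbf T$ and the lattices, and the lattices are independent of $(\mathbf U_1,\mathbf T,\mathbf Z)$.

Now $\mathbf Z-c_2\mathbf T=(c_1-\beta c_2)\mathbf U_1+\mathbf N_W$. The per-symbol covariance of $(\mathbf T,\mathbf Z-c_2\mathbf T)$ has determinant at most
$$K_2+\beta^2K_1+(c_1-\beta c_2)^2K_1K_2=K_1K_2\,\mu .$$
Also $\mathsf h(\mathbf U_2)=\frac n2\log(2\pi eK_2)+o(n)$. The Gaussian entropy bound gives
$$I(\mathbf U_1;\mathbf T,\mathbf Z)=\mathsf h(\mathbf T,\mathbf Z-c_2\mathbf T)-\mathsf h(\mathbf U_2)-\mathsf h(\mathbf N_W)\le\tfrac n2\log(K_1\mu)+o(n).$$
Together with (5), this yields
$$H(\mathbf U_1,\mathbf U_2|\mathbf Z,\mathcal D)\ge H(\mathbf U_1|\mathcal D)-I(\mathbf U_1;\mathbf T,\mathbf Z|\mathcal D)\ge n\big(-\tfrac12\log\mu-g(2\eta)\big)-o(n). \tag{6}$$

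**5) Selection.** Discard the values of $\mathcal D$ that violate (5), or whose error probability exceeds the square root of the average. They have total probability $p\to0$. By Jensen's inequality, they contribute at most $\sum_kp\log(\mathbb E|\mathcal C_k|/p)=o(n)$ to the left side of (6). So some remaining value satisfies the bound (6). Letting $\eta\to0$ slowly gives a capacity-achieving pair with equivocation rate at least $-\frac12\log\mu$. ∎

## Appendix C: Proof of Theorem 4

We use three published results. Below, $\mathsf d$ is the quadratic Wasserstein distance between laws, and $\mathbf N$ is independent standard Gaussian noise in $\mathbb R^m$.

- **(F1)** [20] If $\mathbf G\sim\mathcal N(0,\sigma^2I)$, then every $\mathbf J$ satisfies $\mathsf d(\mathbf J,\mathbf G)^2\le2\sigma^2D(\mathbf J\|\mathbf G)/\log e$.
- **(F2)** [13, Corollary 4] If $\mathbb E\|\mathbf B\|^2,\mathbb E\|\mathbf B'\|^2\le m\rho$, then
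$$|\mathsf h(\mathbf B+\mathbf N)-\mathsf h(\mathbf B'+\mathbf N)|\le7\sqrt{m(1+\rho)}\;\mathsf d(\mathbf B+\mathbf N,\mathbf B'+\mathbf N)\log e .$$
- **(F3)** [15] For finitely supported $\mathbf B$, the map $\Gamma\mapsto I(\mathbf B;\Gamma^{1/2}\mathbf B+\mathbf N)$ is concave on the positive semidefinite matrices. Its Hessian is $-\frac12\mathbb E[\Sigma\otimes\Sigma]$, where $\Sigma$ is the posterior covariance of $\mathbf B$.

### A. Fictitious receivers

Fix the deterministic pair of Lemma 1, and let $K=\operatorname{diag}(K_1,K_2)$. Call a symmetric $2\times2$ matrix $A$ *admissible* if $A\succeq K^{-1}$. For such a matrix, write $A=K^{-1}+\sum_ia_ia_i^{\mathsf T}$. Let $\mathbf Y_A$ be the collection of observations $a_{i1}\mathbf U_1+a_{i2}\mathbf U_2+\mathbf N_i$, with independent standard Gaussian noises. Define
$$F(A)=\tfrac1nH(V|\mathbf Y_A).$$
Passing to a sufficient statistic shows that $F(A)$ does not depend on the decomposition. The real eavesdropper corresponds to $A=M$, so $F(M)\to S$.

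**Lemma 3.** On admissible matrices:

1. $F$ is convex.
2. If $A\preceq A'$, then $0\le F(A)-F(A')\le\frac12\log(\det A'/\det A)$.
3. If $A_{kk}\le1$, then $F(A)\to-\frac12\log\min\{A_{kk},\det A\}$ as $n\to\infty$.

*Proof:* Part 1 is (F3) with $\mathbf B=(\mathbf U_1,\mathbf U_2)$ and $\Gamma=(A-K^{-1})\otimes I_n$.

For part 2, take $\mathbf Y_{A'}=(\mathbf Y_A,\mathbf Y')$, where $\mathbf Y'$ consists of further observations with noise $\mathbf N'$. Then
$$n\big(F(A)-F(A')\big)=\mathsf h(\mathbf Y'|\mathbf Y_A)-\mathsf h(\mathbf N')\ge0 .$$
Subtract from $\mathbf Y'$ the symbolwise linear estimate from $\mathbf Y_A$ that would be optimal for $\mathcal N(0,K)$ inputs. The actual inputs are independent, so their time-averaged covariance is at most $K$. The time-averaged covariance of the residual is therefore at most its value for Gaussian inputs. By the Gaussian entropy bound, the difference above is at most its Gaussian value, $\frac n2\log(\det A'/\det A)$.

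Part 3 follows the argument of [13]. Let $k=2$. A triangular factorization of $A-K^{-1}$ gives
$$\mathbf Y_A=(a_1\mathbf U_1+\mathbf J,\ a_0\mathbf U_1+\mathbf N'),\qquad \mathbf J=a_2\mathbf U_2+\mathbf N .$$
Put $\sigma^2=1+a_2^2K_2=K_2A_{22}$. The channel from user 2 to $\mathbf J$ has capacity $\frac12\log\sigma^2\le C_2$. By Lemma 2,
$$H(V_2|V_1,\mathbf Y_A)=H(V_2|\mathbf J)=-\tfrac n2\log A_{22}+o(n). \tag{7}$$
Equivalently, $\mathsf h(\mathbf J)=\frac n2\log(2\pi e\sigma^2)+o(n)$. Since $\mathbb E\|\mathbf J\|^2\le n\sigma^2$, it follows that $D(\mathbf J\|\mathbf G)=o(n)$ for $\mathbf G\sim\mathcal N(0,\sigma^2I)$.

Let $\tilde{\mathbf Y}$ be $\mathbf Y_A$ with $\mathbf J$ replaced by $\mathbf G$. Couple $\mathbf J$ and $\mathbf G$ independently of $(V_1,\mathbf N')$. Then (F1) gives $\mathsf d(\mathbf Y_A,\tilde{\mathbf Y})=o(\sqrt n)$. Since $\sigma^2\ge1$, (F2) applies in $\mathbb R^{2n}$ and gives $\mathsf h(\mathbf Y_A)=\mathsf h(\tilde{\mathbf Y})+o(n)$. The entropies given $V_1$ differ by $\mathsf h(\mathbf J)-\mathsf h(\mathbf G)=o(n)$. Hence
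$$H(V_1|\mathbf Y_A)=H(V_1|\tilde{\mathbf Y})+o(n).$$

The observation $\tilde{\mathbf Y}$ is equivalent to $\sqrt\lambda\,\mathbf U_1+\mathbf N$, where
$$\lambda=a_0^2+\frac{a_1^2}{\sigma^2}=\frac{\det A}{A_{22}}-\frac1{K_1}.$$
Lemma 2 now gives $H(V_1|\mathbf Y_A)=\frac n2\log^+(A_{22}/\det A)+o(n)$. Adding (7) proves part 3. ∎

We identify symmetric matrices with quadratic forms in $(x_1,x_2)$. The form
$$t\,x_1^2+(x_2+\beta x_1)^2 \tag{8}$$
has $A_{22}=1$ and determinant $t$. By a Schur complement, it is admissible exactly when
$$t\ge\frac1{K_1}+\frac{\beta^2}{P_2}. \tag{9}$$
In that case its value of $F$ tends to $\frac12\log^+(1/t)$, by Lemma 3. The same holds with the users exchanged.

In each of the cases (a)–(c), we bound $S$ by an expression that is at most $S_L$. Theorem 2 then gives equality.

### B. Case (a)

If $h_k\le1$, then $M_{kk}\le1$. Part 3 of Lemma 3 gives $S=-\frac12\log\min\{M_{kk},\det M\}$, which is the stated value.

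### C. Case (b)

Let $k=2$ and $\beta=M_{12}/M_{22}\ge1$. Completing the square gives
$$M=\frac{\det M}{M_{22}}\,x_1^2+M_{22}(x_2+\beta x_1)^2 .$$
Hence $\mu=\det M/M_{22}$, attained at $(1,-\beta)$. By hypothesis,
$$\beta^2=\frac{P_1P_2}{K_1}\cdot\frac{h_1h_2K_2}{(1+h_2P_2)^2}\le\frac{P_1P_2}{K_1},$$
which is (9) with $t=1$. So $A=x_1^2+(x_2+\beta x_1)^2$ is admissible and $F(A)\to0$.

Since $M_{22}>1$, the form
$$A'=\max(1,\mu)\,x_1^2+M_{22}(x_2+\beta x_1)^2$$
dominates both $A$ and $M$. Part 2 of Lemma 3 gives
$$F(M)\le F(A')+\tfrac12\log^+(1/\mu)\le F(A)+\tfrac12\log^+(1/\mu).$$
Thus $S\le\frac12\log^+(1/\mu)$, which is the stated value.

### D. Case (c)

Here we use two fictitious receivers. Put
$$\mu_0=M_{11}+M_{22}-2M_{12}=\frac1{K_1}+\frac1{K_2}+(c_1-c_2)^2,\qquad \theta=\frac{M_{11}-M_{12}}{\mu_0}\in[0,1],$$
and $\bar\theta=1-\theta$. Then
$$M=\mu_0(\theta x_1^2+\bar\theta x_2^2)+M_{12}(x_1+x_2)^2 ,$$
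so $\mu=\mu_0$, attained at $(1,-1)$.

Change to the coordinates $y=\theta x_1-\bar\theta x_2$ and $s=x_1+x_2$. This change has determinant 1, and $\theta x_1^2+\bar\theta x_2^2=y^2+\theta\bar\theta s^2$. Therefore
$$M=\mu y^2+\kappa s^2,\qquad \kappa=M_{12}+\mu\theta\bar\theta .$$

Let
$$t_0=\max\Big\{\frac1{K_1}+\frac1{P_2},\ \frac1{K_2}+\frac1{P_1}\Big\},\qquad t=\max\{t_0,\min(\mu,1)\}.$$
The assumption $P\ge\frac{1+\sqrt5}2$ gives $t_0\le\frac1{1+P}+\frac1P\le1$, so $t_0\le t\le1$. By (8) and (9), both $tx_1^2+s^2$ and $tx_2^2+s^2$ are admissible, and $F$ tends to $-\frac12\log t$ on each. Their average with weights $\theta,\bar\theta$ is
$$\bar A=t\,y^2+(1+t\theta\bar\theta)s^2 .$$
By convexity,
$$F(\bar A)\le-\tfrac12\log t+o(1). \tag{10}$$

Unlike the two forms being averaged, $\bar A$ is diagonal in the same coordinates as $M$. We compare their coefficients of $s^2$. Since $\mu\ge1/K_1+1/K_2$, we have $t-\mu\le[t_0-\mu]^+\le\frac1{P(1+P)}$. The assumption on the gains then gives
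$$M_{12}\ge\sqrt{h_1h_2}\,\frac P{1+P}\ge1+\frac1{4P(1+P)}\ge1+(t-\mu)\theta\bar\theta .$$
This says that $\kappa\ge1+t\theta\bar\theta$.

Hence $A'=\max(t,\mu)\,y^2+\kappa s^2$ dominates both $\bar A$ and $M$. Part 2 of Lemma 3 and (10) give
$$F(M)\le F(\bar A)+\tfrac12\log\frac{\max(t,\mu)}{\mu}\le\tfrac12\log\frac{\max(t,\mu)}{t\mu}+o(1).$$
If $\mu\le1$, then $t\ge\mu$ and the limit is $-\frac12\log\mu$. If $\mu>1$, then $t=1$ and the limit is 0. Thus $S\le\frac12\log^+(1/\mu)$, as stated.

### E. The gap for all parameters

By case (a) and symmetry, we may assume $h_1\ge h_2>1$. Dividing both gains by $h_2$ degrades the eavesdropper and cannot decrease $S$. Case (a) for the degraded channel gives
$$S\le\tfrac12\log^+(1/\mu^*),\qquad \mu^*=\frac{h_2+h_1P_1+h_2P_2}{h_2K_1K_2}.$$

Choose $k$ with $c_k=\max(c_1,c_2)$, and let $j$ be the other user. The vector $u=c_k(1/c_1,-1/c_2)$ is allowed in the definition of $\mu$. Since $h_j\ge h_2$, it gives
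$$\mu\le c_k^2\Big(\frac1{h_1P_1}+\frac1{h_2P_2}\Big)=\frac{h_1P_1+h_2P_2}{h_jK_1K_2}\Big(1+\frac1{P_j}\Big)\le\mu^*\Big(1+\frac1P\Big).$$
Therefore $S\le\frac12\log^+(1/\mu)+g(1/P)\le S_L+g(1/P)$. ∎
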